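# The size of confidence sets for the data association problem in multiple target tracking

Claude

*Autonomous unpublished manuscript*

**Abstract:** Storlie, Hannig and Lee proved that the data association of planar Brownian targets can be estimated consistently, and proposed reporting a confidence set of tracking solutions. We determine how large such a set must be. We use their model, including births, deaths, splits and mergers, with zero drift, known variances and frames at times $j/k$. For fixed $\kappa>0$, the best list of $k^\kappa$ solutions misses the correct one with probability asymptotic to $Ae^{-\kappa/h}/\log k$. Here $A$ is explicit, and $h=\pi^2/48+(\log 2)/2$ depends on no parameter of the model. Thus polynomially long lists all have the same order of error. More generally, we find the sharp exponent of the minimal size at every level $1-\alpha$ with $\alpha=k^{-o(1)}\le 1/2$. If targets can split and $e^{-k}\le\alpha\le(\log k)^{-2}$, the logarithm of the minimal size is of order $\log(1/\alpha)\log(k/\alpha)$.

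**AMS 2000 subject classifications:** Primary 62M20; secondary 62F25, 60J55.

**Keywords and phrases:** Data association, confidence sets, in-fill asymptotics, multiple hypothesis tracking, Brownian motion.

**Contents:** 1 Introduction. 2 The tracking model. 3 Main results. 4 An exactly solvable example. 5 Conclusions & further work. A Reduction to a tail probability. B Technical Lemmas. C Propositions. D Proofs of the theorems.

## 1. Introduction

A tracker receives a sequence of frames, each an unlabelled set of points, and must decide which points come from the same target. Storlie, Hannig & Lee (2011) studied this *data association* problem for planar Brownian targets that are born, die, split and merge. They proved that, as the number $k$ of frames in a fixed window grows, their likelihood estimate is almost surely correct from some $k$ onward. They also proposed confidence sets of solutions and examined their coverage by simulation. Keeping a list of solutions is likewise the basis of multiple hypothesis tracking (Reid, 1979).

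By their theorem, a list of length one eventually attains any fixed level $1-\alpha$. One might hope that a moderately longer list buys a much smaller $\alpha$. We show that it does not, even with zero drift and known parameters. No list of polynomial length attains $\alpha=o(1/\log k)$, and $\alpha=1/k$ requires $k^{\Theta(\log k)}$ solutions.

### 1.1. An informal description of the obstruction

Two planar Brownian targets never meet. However, they come within one frame's displacement of each other with probability of order $1/\log k$. When this happens, it happens in about $\log k$ frames, and each of these frames leaves a link in doubt. A single encounter therefore creates polynomially many plausible solutions. The exponent of this polynomial is exponentially distributed, and its mean is the constant $h$.

### 1.2. Earlier work

The posterior distribution of the links between two frames was studied by Chertkov et al. (2010). Recovery thresholds and minimax bounds for two frames are given by Kunisky & Niles-Weed (2021), who also discuss Brownian tracking, and by Schwengber & Oliveira (2024). The preprint arXiv:2612.16082 studies the entropy of a two-frame matching. Our $h$ is an entropy integral of that kind, and no novelty is claimed for its evaluation. We know of no earlier bounds on the size of a confidence set for a complete tracking solution.

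Several of our tools are classical.

- The reduction to a tail probability is standard in source coding (Kontoyiannis & Verdú, 2014).
- The exponential law for planar occupation times is due to Kallianpur & Robbins (1953), Darling & Kac (1957) and Erdős & Taylor (1960).
- Exponential moments of the collisions of many independent walks were bounded by Lygkonis & Zygouras (2023) and Cosco & Zeitouni (2023). We need a bound for any number of dependent targets. We obtain it by the vector field method used for many-particle Hardy inequalities by Hoffmann-Ostenhof et al. (2008).

Section 2 describes the model and Section 3 states the results. Section 4 gives an example and Section 5 concludes. All proofs are in the appendices.

## 2. The tracking model

We use the model of Storlie, Lee, Hannig & Nychka (2009), in the form analysed by Storlie et al. (2011), on the time interval $[0,1]$.

### 2.1. Event Model

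The initial number of targets is Poisson with mean $\lambda_0$. While $N$ targets are alive, births, deaths, splits and mergers occur at rates $\lambda_b$, $N\lambda_d$, $N\lambda_s$ and $(N-1)^+\lambda_m$. The participants are chosen uniformly. A split replaces one target by two new ones, and a merger replaces two targets by one new one. Write $\mathcal H$ for the resulting *history* and $M$ for the total number of targets in it.

### 2.2. Location Model

Given $\mathcal H$, target $i$ follows a planar Brownian motion $X_i$ during its life. After rescaling the axes this motion is standard. Its starting point is

- $\mathcal N(0,\Sigma_0)$ for an initial or newborn target;
- the parent's last position plus $\mathcal N(0,\Sigma_s)$ after a split;
- the average of the parents' last positions plus $\mathcal N(0,\Sigma_m)$ after a merger.

Let $P^0_{\mathcal H}$ be the law under which all these Gaussian variables and Brownian increments are independent.

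The model also forces merging targets to be close. If $d$ is the difference of the parents' last positions, it conditions on $d$ plus an independent $\mathcal N(0,\Sigma_d)$ error being zero. The resulting law is
$$dP_{\mathcal H}=\frac{W}{E^0_{\mathcal H}W}\,dP^0_{\mathcal H},\qquad W=\prod_{\text{mergers}}\exp\left(-\tfrac12 d'\Sigma_d^{-1}d\right)\le1 .$$
Averaging over $\mathcal H$ gives the laws $P$ and $P^0$. For a pair $p=\{i,l\}$ with $i<l$, put $X_p=X_i-X_l$.

### 2.3. Solutions and confidence sets

Frame $j$ is the unordered set of positions at time $t_j$. A *solution* says which observations belong to the same target. It also says which events occur in each interval $(t_{j-1},t_j]$ and which targets take part. Solutions that differ only in the numbering of the targets are identified. Let $\theta$ be the correct solution.

A *confidence set of level $1-\alpha$* is a set $\mathcal C$ of solutions, computed from the frames, with $P(\theta\notin\mathcal C)\le\alpha$. Let $L(k,\alpha)$ be the least possible value of $\sup|\mathcal C|$, and let $\bar L(k,\alpha)$ be the infimum of $E|\mathcal C|$. Clearly $1-\alpha\le\bar L\le L$.

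## 3. Main results: The size of a confidence set

We work under the following conditions.

**Condition 1.** The frames are taken at $t_j=j/k$, $0\le j\le k$.

**Condition 2.** Events follow Section 2.1, with $\lambda_0>0$ and the other rates nonnegative.

**Condition 3.** Locations follow Section 2.2, with zero drift and known Brownian variances. The matrices $\Sigma_0,\Sigma_s,\Sigma_m,\Sigma_d$ are positive definite.

Let $f_{p,t}$ be the density of $X_p(t)$ under $P_{\mathcal H}$, taken to be zero unless both targets are alive. Define
$$A_{\mathcal H}=4\pi\sum_p\int_0^1f_{p,t}(0)\,dt,\qquad A=EA_{\mathcal H},\qquad h=\frac{\pi^2}{48}+\frac{\log2}{2}=0.5521\ldots$$
Condition 2 and Lemma 1 below give $0<A<\infty$.

**Theorem 1.** *Assume Conditions 1–3. Let $\alpha=\alpha_k\le1/2$ satisfy $\log(1/\alpha)=o(\log k)$. Then*
$$\frac{\log L(k,\alpha)}{\log k}=(h+o(1))\log^+\frac{A}{\alpha\log k}+o(1),$$
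*and the same holds for $\bar L$.*

Taking $\alpha=a/\log k$, with $a$ on either side of $Ae^{-\kappa/h}$, gives the following.

**Corollary 1.** *Assume Conditions 1–3 and fix $\kappa>0$. Then*
$$\inf_{|\mathcal C|\le k^\kappa}P(\theta\notin\mathcal C)\sim\frac{Ae^{-\kappa/h}}{\log k}.$$

For smaller $\alpha$ the Event Model affects the order of growth. Put $\gamma=\gamma(v)=1$ if $\lambda_s>0$, and $\gamma=\log v$ if $\lambda_s=0$.

**Theorem 2.** *Assume Conditions 1–3. There are $c,C>0$ such that, for all large $k$ and all $e^{-k}\le\alpha\le(\log k)^{-2}$, with $v=\log(1/\alpha)$,*
$$c\left(v\log k+\frac{v^2}{\gamma}\right)\le\log\bar L(k,\alpha)\le\log L(k,\alpha)\le C\left(v\log k+\frac{v^2}{\gamma}\right).$$

**Remark 1.** In Corollary 1, each halving of the error multiplies the length of the list by $k^{h\log2}\approx k^{0.38}$, whatever the parameters. They enter only through $A$. For example, with no events and $\Sigma_0=\sigma_0^2I$, we have $A=\frac12\lambda_0^2\log(1+\sigma_0^{-2})$.

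**Remark 2.** The lower bounds apply to every procedure that has the stated coverage under this model. This includes sets of posterior probability $1-\alpha$, and procedures designed for unknown parameters or drifts. The bounds concern cardinality, and a large set may still have a short description.

**Remark 3.** The term $v\log k$ comes from one prolonged encounter of two targets. The term $v^2/\gamma$ comes from an unusually large population, which splitting makes more likely.

## 4. An exactly solvable example

Condition on there being two targets and no events. Order the $2^k$ solutions by decreasing posterior probability, and let $R_k$ be the rank of $\theta$. The two paths are continuous and never meet, so $R_k=1$ eventually, almost surely. Nevertheless its mean grows exponentially.

**Theorem 3.** *Assume Conditions 1–3, and condition on two targets and no events. Let $z\in(0,1)$ solve $-\log(1-z)=2z$, so that $1/z\approx1.255$. There are $c,C>0$ such that*
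$$c\,k^{-2}z^{-k}\le ER_k\le C\,k^{-1}z^{-k}.$$

Decreasing posterior order minimizes the expected rank. Hence any search that examines solutions one at a time needs exponentially many trials on average to reach the correct one.

## 5. Conclusions & further work

Under Conditions 1–3, very high confidence in a complete tracking solution requires superpolynomially long lists. The exponent in Theorem 1 is sharp, whereas Theorem 2 determines the exponent only up to a constant factor. Finding that constant remains open. We have also not extended the upper bounds to nonzero drift, estimated variances or irregular frames.

## Appendix A: Reduction to a tail probability

Throughout, $\ell=\log k$, $k$ is large, and $\phi_t$ is the $\mathcal N(0,tI)$ density on $\mathbb R^2$. Constants $c,C$ may change from line to line. They depend only on the model parameters unless stated otherwise. For a given history, $\mathcal F_t$ is generated by the paths up to time $t$.

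**Lemma 1.**

(a) *There is $K$ such that $P(M>Kv/\gamma(v))\le e^{-2v}$ for large $v$. The probability that some frame interval contains two events is at most $C/k$.*

(b) *$E^0_{\mathcal H}W\ge C^{-M}$, and hence $P_{\mathcal H}\le C^MP^0_{\mathcal H}$.*

(c) *Under $P_{\mathcal H}$ and $P^0_{\mathcal H}$, the positions at time $t$ of any $r$ living targets have joint density at most $C^r$ given the other paths. Each $X_p(t)$ is Gaussian with covariance at least $cI$.*

*Proof.* (a) The total event rate is at most $C(1+N)$, and an event raises $N$ by at most one. So $1+N(0)$ plus the number of events is dominated by a Yule process started from $1+N(0)$. It follows that $M$ has an exponential moment. If $\lambda_s=0$, then $M$ is at most twice the Poisson number of initial and newborn targets. These two facts give the tail bound.

There are at most $2M$ events. The expected number of them followed by another within time $1/k$ is at most $CE[M(1+M)]/k$.

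(b) Expose the targets in order of creation. If all earlier targets end their lives in the unit disc, the next one does so with probability at least $c$. When all of them do, $W\ge c^M$.

(c) Fix the increments of one target and the paths of all the others. Its starting point enters at most three Gaussian factors of the joint density. The coefficients have modulus at most one, and one of them equals one. Its conditional law is therefore Gaussian with covariance between $cI$ and $CI$. Apply this to one target at a time. ∎

Consider the targets alive at both $t_{j-1}$ and $t_j$, with positions $x_i$ and $y_i$ at these times. Let $q_j$ be the distribution on matchings of the two point sets that is proportional to the product of the $\phi_{1/k}$-densities of the displacements. The true matching has probability $e^{-I_j}$, where
$$I_j=\log\sum_\sigma\prod_i\frac{\phi_{1/k}(y_i-x_{\sigma(i)})}{\phi_{1/k}(y_i-x_i)}\ge0 \tag{A1}$$
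and $\sigma$ runs over permutations. Put $S=\sum_jI_j$. Let $S'\le S$ be the sum over the intervals containing no event.

**Lemma 2.** *Let $m\ge1$ and $s>0$. There is a set $\mathcal C$, computed from the frames, of size at most $(Ckm^3)^{2m}e^s$ that contains $\theta$ whenever $M\le m$ and $S\le s$. There is one of size at most $(Cm^3)^{2m}e^s$ that contains $\theta$ whenever, in addition, no interval contains two events.*

*Proof.* The *outline* of a solution lists its events, giving the interval, type and participants of each. Suppose there are at most $m$ targets, and so at most $2m$ events. An event has at most three participants. Each is either a point of an adjacent frame or a target that is never observed, which allows at most $3m$ choices. So there are at most $(Ckm^3)^{2m}$ outlines.

If no interval contains two events, then the intervals with an event are those in which the number of points changes. The factor $k$ is then unnecessary.

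A solution consists of an outline and, in each interval, a matching of the remaining points. For each outline, retain the sequences of matchings with $\prod_jq_j\ge e^{-s}$. There are at most $e^s$ of them. ∎

**Lemma 3.** *For $m\ge1$ and $s\ge0$,*
$$\bar L(k,\alpha)\ge C^{-m}e^s\{P(S'>s,\ M\le m)-\alpha\}.$$

*Proof.* Let $\mathcal X$ record the frames and, up to numbering, everything that happens inside the intervals containing events. It determines $W$, $M$ and $\mathcal C$.

Under $P^0$ the unlabelled system is Markov, because participants are chosen uniformly. So, given $\mathcal X$, the matchings in the other intervals are independent with laws $q_j$. Hence $P^0(\theta\in\mathcal C,\ S'>s\mid\mathcal X)\le|\mathcal C|e^{-s}$. Since $W\le dP/dP^0\le C^MW$,
$$P(\theta\in\mathcal C,\ S'>s,\ M\le m)\le C^me^{-s}E^0[W|\mathcal C|]\le C^me^{-s}E|\mathcal C|.\qquad∎$$

## Appendix B: Technical Lemmas

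We begin with a single pair. Under $P^0_{\mathcal H}$, the sequence $D_j=\sqrt{k/2}\,X_p(t_j)$ is a walk with standard Gaussian steps. The transposition of the pair contributes $e^{-2D_{j-1}\cdot D_j}$ to the sum in (A1). For such a walk started at $x$, define
$$g_j=\log(1+e^{-2D_{j-1}\cdot D_j}),\qquad T_n=\sum_{j=1}^ng_j,$$
$$V(x)=E_xg_1,\qquad G_n(x)=\sum_{j=1}^n\frac{e^{-|x|^2/(2j)}}{j}.$$

**Lemma 4.** *We have $\int V=2\pi h$, $V(x)\le2e^{-|x|^2/2}$ and $E_xT_n\le2G_n(x)$. Fix $\varepsilon\in(0,1)$ and put $\rho=(1-\varepsilon)/(h\ell)$. For large $k$, all $n\le k$ and all $x$,*
$$E_xe^{\rho T_n}-1\le(4\rho/\varepsilon)G_n(x).$$

*Proof.* Let $Z$ be the first step. Put $a=e^{-|Z|^2/2}$ and $b=e^{-|2x+Z|^2/2}$, so that $g_1=\log(1+b/a)$. The variable $a$ is uniform on $(0,1)$. For fixed $Z$, the image of $dx$ is $(\pi/2)\,db/b$ on $(0,1)$. Thus
$$\int V=\frac\pi2\int_0^1\frac{(1+b)\log(1+b)-b\log b}{b}\,db=\frac\pi2\left(\frac{\pi^2}{12}+2\log2\right)=2\pi h.$$

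Let $V_\rho(x)=\rho^{-1}E_x[e^{\rho g_1}-1]$. For $\rho\le1/2$, convexity gives
$$V\le V_\rho\le V_{1/2}\le2Ee^{-x\cdot(x+Z)}=2e^{-|x|^2/2}.$$
In particular $\int V_\rho\to2\pi h$ as $\rho\to0$. The bound on $E_xT_n$ follows from $E_xe^{-|D_{j-1}|^2/2}=j^{-1}e^{-|x|^2/(2j)}$.

The density of $D_j$ is at most $1/(2\pi j)$, so
$$\sup_x\sum_{j\le k}E_x[e^{\rho g_j}-1]\le\rho\{2+(h+o(1))(1+\ell)\}\le1-\varepsilon/2.$$
Following Khas'minskii (1959), expand $\prod_j\{1+(e^{\rho g_j}-1)\}$ and apply the Markov property from the last factor backwards. The terms with $r\ge1$ factors contribute at most $2\rho G_n(x)(1-\varepsilon/2)^{r-1}$. Sum over $r$. ∎

**Lemma 5.** (a) *For each $x$, $T_n/(h\log n)$ converges in law under $P_x$ to the standard exponential distribution.*

(b) *Fix $\varepsilon\in(0,1)$. For large $k$, all $|x|\le1$ and all $0\le y\le\ell^2$,*
$$P_x\left(T_{\lfloor k/2\rfloor}>(1-\varepsilon)h\ell y\right)\ge e^{-y}/4.$$

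*Proof.* Let $g_j^R=g_j1\{|D_{j-1}|,|D_j|\le R\}$, where $R\ge\max(1,|x|)$. Put $h_R=(2\pi)^{-1}\int E_xg_1^R\,dx$, which increases to $h$ as $R\to\infty$. Take an independent $\nu$ with $P(\nu\ge j)=(1-1/n)^j$, and set $T^*=\sum_{j\le\nu}g_j^R$.

Uniformly in $|x|\le R$, we have $E_xg^R_j=h_R/j+O_R(j^{-2})$. Hence $E_xT^*=h_R\log n+O_R(1)$. Let $a$ be the infimum of $E_xT^*$ over this disc.

Put $F(s)=P_x(T^*>s)$ and $J(s)=E_x(T^*-s)^+$. When the partial sums first exceed $s$, the walk is in the disc and the overshoot is bounded. The strong Markov property and the lack of memory of $\nu$ give
$$aF\le J\le a'F,\qquad a'=a+O_R(1).$$
Since $J'=-F$ almost everywhere and $a\le J(0)\le a'$, we obtain
$$(a/a')e^{-s/a}\le F(s)\le(a'/a)e^{-s/a'}.\tag{A2}$$

The density bound for $D_j$ gives $E_x|T_n-T^*|\le(h-h_R)\log n+O(1)$. Letting $n\to\infty$ and then $R\to\infty$ in (A2) proves (a).

For (b), choose $h_R>(1-\varepsilon/2)h$ and $n=\lfloor k^{1-\varepsilon/2}\rfloor$. For large $k$ we have $a\ge(1-\varepsilon)h\ell$, $a/a'\ge1/2$ and $P(\nu>\lfloor k/2\rfloor)\le e^{-\ell^2}/4$. Now apply (A2). ∎

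The next three lemmas control all pairs at once. Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, and let $\bar\phi_s$ be the periodization of $\phi_s$. On $\mathbb T$, $|x|$ denotes the distance to $0$.

**Lemma 6.** *Let $\psi$ be smooth on $\mathbb T^M$, with $\int\psi^2=1$ and $\mathcal E=\int|\nabla\psi|^2$. For $0<s\le1/2$,*
$$B(s):=\int\psi^2\sum_{i\ne l}\bar\phi_s(x_i-x_l)\le C\{M+\log(1/s)\}\mathcal E+CM^2.$$

*Proof.* On $\mathbb R^2\times\mathbb R^2$, the field $F=(x/|x|,\,y/|y|)/(|x|+|y|)$ satisfies
$$\operatorname{div}F=\frac1{|x||y|}-\frac2{(|x|+|y|)^2}\ge\frac1{2|x||y|}\ge|F|^2.$$
Integration by parts and Cauchy–Schwarz give $\int f^2/(|x||y|)\le8\int|\nabla f|^2$ for smooth, compactly supported $f$. Multiplying a periodic function by a fixed cutoff, we get
$$\int_{\mathbb T\times\mathbb T}\frac{f^2}{|x||y|}\le C\int_{\mathbb T\times\mathbb T}(|\nabla f|^2+f^2).\tag{A3}$$

For $s\le r\le1$, the heat equation gives $\bar\phi_r=\bar\phi_1+\operatorname{div}K_r$, where $K_r=-\frac12\int_r^1\nabla\bar\phi_t\,dt$. Since $|\nabla\bar\phi_t(x)|\le Ct^{-3/2}e^{-|x|^2/(4t)}$, we have $|K_r(x)|\le C/(|x|+\sqrt s)$. Integrating by parts in $x_i$ gives
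$$B(r)\le CM^2+2\mathcal E^{1/2}\Big(\sum_i\int\psi^2\Big|\sum_{l\ne i}K_r(x_i-x_l)\Big|^2\Big)^{1/2}.$$

Let $B^*=\sup_{s\le r\le1}B(r)<\infty$, and expand the square. Because $(|x|+\sqrt s)^{-2}\le C\int_s^1\bar\phi_t(x)\,dt/t$, the diagonal terms total at most $CB^*\log(1/s)$. For a cross term with indices $l\ne l'$, apply (A3) in the variables $x_l-x_i$ and $x_{l'}-x_i$. The cross terms total at most $CM^2(\mathcal E+M)$. Therefore
$$B^*\le CM^2+C\mathcal E^{1/2}\{B^*\log(1/s)+M^2\mathcal E+M^3\}^{1/2}.$$
The arithmetic–geometric mean inequality finishes the proof. ∎

**Lemma 7.** *Let finitely many bounded variables $Y_{b,p}$ be indexed by times $b$ and pairs $p$ of $M$ targets, and be adapted to a filtration $(\mathcal G_b)$. Suppose that, given $\mathcal G_{b-1}$, the variables $Y_{b,p}$ of any family of disjoint pairs are independent. With probability at least $1-e^{-y}$,*
$$\sum_{b,p}Y_{b,p}\le\sum_{b,p}E[e^{Y_{b,p}}-1\mid\mathcal G_{b-1}]+My.$$

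*Proof.* We use the device of Hoeffding (1963). Sorting the pairs $\{i,l\}$ by $i+l$ modulo $M$ gives $M$ families of disjoint pairs. By Hölder's inequality,
$$E\big[e^{\sum_pY_{b,p}/M}\mid\mathcal G_{b-1}\big]\le\prod_pE[e^{Y_{b,p}}\mid\mathcal G_{b-1}]^{1/M}\le\exp\Big(\frac1M\sum_pE[e^{Y_{b,p}}-1\mid\mathcal G_{b-1}]\Big).$$
Apply Markov's inequality to the resulting supermartingale. ∎

**Lemma 8.** *For $\delta\le1/20$, let $\Psi_\delta=\sum_{b,p}\exp\{-|X_p(b\delta)|^2/(20\delta)\}$. The sum is over blocks $[b\delta,(b+1)\delta]\subset[0,1]$ and pairs alive throughout the block. For every history and $y>0$,*
$$P^0_{\mathcal H}\big(\Psi_\delta>C\{M+\log(1/\delta)\}(M+y)\big)\le2e^{-y}.$$

*Proof.* Extend each path to $[0,1]$ by independent Brownian increments and project it to $\mathbb T$. Given the targets created earlier, each projected starting point has density at most $C$. So the projected paths have density at most $C^M$ with respect to $M$ independent stationary Brownian motions on $\mathbb T$.

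For the stationary motions, the Feynman–Kac formula and the spectral theorem give
$$E\exp\int_0^1U(X(t))\,dt\le\exp\sup_{\|\psi\|_2=1}\int\big(U\psi^2-\tfrac12|\nabla\psi|^2\big).$$
Take $U=c\{M+\log(1/\delta)\}^{-1}\sum_{i\ne l}\bar\phi_{10\delta}(x_i-x_l)$. By Lemma 6 the right side is at most $e^M$ when $c$ is small.

Let $Y_{b,p}$ be the integral of $\phi_{10\delta}(X_p(t))$ over block $b$. Since $\phi\le\bar\phi$, Markov's inequality shows that, with $P^0_{\mathcal H}$-probability at least $1-e^{-y}$,
$$\sum Y_{b,p}\le C\{M+\log(1/\delta)\}(M+y).$$
Also $0\le Y_{b,p}\le1$, so
$$E^0_{\mathcal H}[1-e^{-Y_{b,p}}\mid\mathcal F_{b\delta}]\ge\frac12\int_0^\delta\phi_{10\delta+2t}(X_p(b\delta))\,dt\ge c\,e^{-|X_p(b\delta)|^2/(20\delta)}.$$
Lemma 7, applied to $-Y_{b,p}$, gives $c\Psi_\delta\le\sum Y_{b,p}+My$ with probability at least $1-e^{-y}$. ∎

## Appendix C: Propositions

Propositions 1–3 estimate the tail of $S$. Propositions 4 and 5 give the two lower bounds described in Remark 3.

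**Proposition 1.** *For every history and $y>0$,*
$$P_{\mathcal H}\big(S>C(M+\ell)(M+y)\big)\le3e^{-y}.$$

*Proof.* The sum in (A1) is a permanent, and so is at most the product of the row sums. Under $P^0_{\mathcal H}$ the rows are independent given $\mathcal F_{t_{j-1}}$. The square root of entry $(i,l)$ has conditional mean $e^{-k|x_i-x_l|^2/8}$. Hence
$$E^0_{\mathcal H}[e^{I_j/2}\mid\mathcal F_{t_{j-1}}]\le\prod_i\Big(1+\sum_{l\ne i}e^{-k|x_i-x_l|^2/8}\Big)\le\exp\Big(2\sum_pe^{-k|X_p(t_{j-1})|^2/8}\Big).\tag{A4}$$
Thus $S/2\le2\Psi_{1/k}+y$ with probability at least $1-e^{-y}$. Apply Lemma 8. To pass to $P_{\mathcal H}$, replace $y$ by $y+CM$ and use Lemma 1(b). ∎

The factor $C^M$ in the last step would spoil the constant $h$. The next proof pays this factor only on error terms.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$, put $\rho=(1-\varepsilon)/(h\ell)$, and let $\log\ell\le v=o(\ell)$. For large $k$, all histories with $M\le Kv$ and all $s>0$,*
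$$P_{\mathcal H}(S>s+3)\le\frac{C_\varepsilon M^2\exp(C_\varepsilon v^2/\ell)}{\ell\,(e^{\rho s}-1)}+Ce^{-2v}.$$

*Proof.* Put $n=\lfloor ke^{-K'v}\rfloor$ and $\delta=n/k$, with $K'$ a large constant. Then $\log n\sim\ell$, $\log(1/\delta)\le Cv$ and $M\le\ell\le e^v$.

Call an event $F$ *negligible* if $E^0_{\mathcal H}[W1_F]\le C\ell^8\sqrt\delta$. Since $W\le1$, it suffices that $P^0_{\mathcal H}(F)$ obeys this bound. By Lemma 1(b), we can fix $K'$ so that negligible events have $P_{\mathcal H}$-probability at most $e^{-2v}$.

*Step 1: one pair per block.* Call block $b$ *regular* if $[(b-1)\delta,(b+1)\delta]$ lies in $[0,1]$ and contains no event. For a pair $p$ alive in a regular block, let $T_{b,p}$ be the sum of its $g_j$ over the $n$ intervals of the block. Call $p$ *close* if $|X_p(b\delta)|\le\ell\sqrt\delta$. Let $T_{(b)}=T_{b,p}$ if $b$ is regular and $p$ is its only close pair. In all other cases let $T_{(b)}=0$.

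Define
$$G(x)=G_n(\sqrt{k/2}\,x)=\frac{4\pi}k\sum_{j\le n}\phi_{2j/k}(x).$$
Put $a=|x|^2/(4\delta)$. Then
$$\int G=4\pi\delta,\qquad G(x)\le e^{-a/2}\sum_{j\le n}j^{-1}e^{-an/(2j)}\le e^{-a/2}\{3+\log^+(1/a)\},\tag{A5}$$
where the last bound follows by splitting the sum at $j=an$.

Let $R_\tau$ be the term of (A1) belonging to a cycle $\tau$ of length at least two. Decomposing permutations into cycles gives $I_j\le\sum_\tau\log(1+R_\tau)$. Under $P^0_{\mathcal H}$ we have the following bounds.

- By (A4), Jensen's inequality and Lemma 1(c), each $I_j$ has mean at most $CM^2/k$. So the irregular blocks contribute at most $CM^3\delta$ to the mean of $S$.
- For a cycle of length $r$, the variable $\sqrt{R_\tau}$ has conditional mean $\prod_ie^{-k|x_i-x_{\tau(i)}|^2/8}$. Drop one factor, fix one target and use Lemma 1(c). Its mean is then at most $(C/k)^{r-1}$. Since $\log(1+R)\le\sqrt R$, cycles of length at least three contribute at most $CM^3/k$ to the mean in total.
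- By Lemma 4 and (A5), the $T_{b,p}$ of pairs that are not close have total mean at most $CM^2ke^{-\ell^2/8}$.
- By Lemma 1(c), some block has two close pairs with probability at most $C\delta^{-1}M^4(\ell^2\delta)^2$.

Markov's inequality now shows that, outside a negligible event,
$$\sum_bT_{(b)}\le S'\le S\le\sum_bT_{(b)}+3,\qquad 0\le\sum_{b,p}T_{b,p}-\sum_bT_{(b)}\le1.\tag{A6}$$

*Step 2: the merger weight.* Let $W_b=E^0_{\mathcal H}[W\mid\mathcal F_{b\delta}]$, and let $\zeta_i$ be the displacements of the targets over a regular block. Changing each $\zeta_i$ by at most $r$ moves every later position by at most $r$, and so changes $W$ by at most $CMr$. Averaging over an independent copy of the $\zeta_i$ gives
$$|W_{b+1}-W_b|\le\eta:=C\ell^2\sqrt\delta\quad\text{when }\max_i|\zeta_i|\le\ell\sqrt\delta.\tag{A7}$$
This proviso fails with probability at most $Me^{-\ell^2/2}$ per block. By optional stopping, $E^0_{\mathcal H}[W;\ \min_bW_b<\eta]\le\eta$. So, outside a negligible event, $W_{b+1}\le2W_b$ for all regular $b$.

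*Step 3: the total of the conditional means.* Let $\Gamma=\sum_{b,p}G(X_p(b\delta))$, summed over regular blocks. Lemma 1(c) and (A5) give $E_{\mathcal H}\Gamma\le CM^2$.

By (A5) and convexity, $e^{G/2}-1\le Ce^{-a/2}(1+a^{-1/2})$. Under $P^0_{\mathcal H}$, the increment of $X_p$ over the preceding block is $\mathcal N(0,2\delta I)$. Hölder's inequality with exponents $3$ and $3/2$ therefore gives
$$E^0_{\mathcal H}\big[e^{G(X_p(b\delta))/2}-1\mid\mathcal F_{(b-1)\delta}\big]\le Ce^{-|X_p((b-1)\delta)|^2/(20\delta)}.$$
Apply Lemmas 7 and 8 with $y$ a large multiple of $v$, and then Lemma 1(b). This yields $P_{\mathcal H}(\Gamma>Cv^2)\le e^{-2v}$.

*Step 4: the tail.* For regular $b$, put
$$Y_b=(e^{\rho T_{(b)}}-1)1\{W_{b+1}\le2W_b\},\qquad a_b=\frac{8\rho}{\varepsilon}\sum_pG(X_p(b\delta)).$$
Put $Y_b=a_b=0$ for the other blocks. Lemma 4 gives
$$E_{\mathcal H}[Y_b\mid\mathcal F_{b\delta}]=W_b^{-1}E^0_{\mathcal H}[W_{b+1}Y_b\mid\mathcal F_{b\delta}]\le a_b.$$
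It follows that the nonnegative variables
$$U_b=\Big\{\prod_{b'<b}(1+Y_{b'})-1\Big\}\exp\Big(-\sum_{b'<b}a_{b'}\Big)$$
satisfy $E_{\mathcal H}[U_{b+1}\mid\mathcal F_{b\delta}]\le U_b+a_b$. The last of them, $U$, has mean at most $(8\rho/\varepsilon)E_{\mathcal H}\Gamma\le C_\varepsilon M^2/\ell$.

Outside the exceptional events of Steps 1–3, $S>s+3$ implies $U\ge(e^{\rho s}-1)\exp(-C_\varepsilon v^2/\ell)$. Markov's inequality completes the proof. ∎

**Proposition 3.** *For each $\kappa>0$, $\ell P(S>\kappa\ell)\to Ae^{-\kappa/h}$. The same holds for $S'$.*

*Proof.* Use the preceding construction with $v=\log\ell$. We have $P(M>Kv)\le\ell^{-2}$. For the other histories, Proposition 2 gives $\ell P_{\mathcal H}(S>\kappa\ell)\le C_\kappa(1+M^2)$. By dominated convergence we may fix $\mathcal H$, and constants may now depend on it. By (A6) it suffices to treat $T=\sum_{b,p}T_{b,p}$.

Fix $\beta>0$, and put $\rho=\beta/(h\ell)$ and $Y_{b,p}=1-e^{-\rho T_{b,p}}$. Then
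$$0\le\sum Y_{b,p}-(1-e^{-\rho T})\le\sum_{(b,p)\ne(b',p')}Y_{b,p}Y_{b',p'}.$$
We claim that the right side has mean $o(1/\ell)$. By Lemma 1(b) we may check this under $P^0_{\mathcal H}$. The terms with $b=b'$ are covered by the last two bounds in Step 1, since $Y_{b,p}\le\min(1,\rho T_{b,p})$.

For the other terms, let $j<j'$. The variable $g_j$ of any pair has mean at most $C/k$. Given $\mathcal F_{t_j}$, the variable $g_{j'}$ of any pair has mean at most $C/(j'-j)$. This follows from Lemma 4 if that pair is alive at $t_j$, and from the Gaussian starting point of its younger member otherwise. At most $k\min(1,d/n)$ choices of $(j,j')$ with $j'-j=d$ lie in different blocks. These terms therefore total at most $C\rho^2\log(1/\delta)=o(1/\ell)$.

Next we compute the mean of $Y_{b,p}$. Telescoping and the invariance of Lebesgue measure give
$$\int E_x[1-e^{-\rho T_n}]\,dx=\sum_{j=1}^n\int E_x\big[(1-e^{-\rho g_1})\,E_{D_1}e^{-\rho T_{n-j}}\big]dx\sim\frac{2\pi h\rho n}{1+\beta}.$$
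Indeed, by Lemma 5(a) and monotonicity, the inner expectation tends to $1/(1+\beta)$ for each value of $D_1$, uniformly in $n/\ell\le n-j\le n$. The remaining $j$ are a vanishing fraction, and $1-e^{-\rho g_1}\le\rho g_1$ provides domination.

By (A7), replacing $W_{b+1}$ by $W_b$ in $E^0_{\mathcal H}[W_{b+1}Y_{b,p}]$ costs $o(\rho\delta)$. By Lemma 1(c) the densities $f_{p,t}$ are uniformly Lipschitz, and $\int|x|G(x)\,dx\le C\delta^{3/2}$. The change of variable from $D$ to $X_p$ has Jacobian $2/k$. Hence, uniformly over regular blocks,
$$E_{\mathcal H}Y_{b,p}=\frac{4\pi h\rho\delta}{1+\beta}f_{p,b\delta}(0)+o(\rho\delta).$$

Summing gives $\ell E_{\mathcal H}[1-e^{-\rho T}]\to A_{\mathcal H}\beta/(1+\beta)$. Equivalently, for all $\beta>0$,
$$\int_0^\infty e^{-\beta x}\,\ell P_{\mathcal H}(T>h\ell x)\,dx\to\int_0^\infty e^{-\beta x}A_{\mathcal H}e^{-x}\,dx.$$
The continuity theorem for Laplace transforms, together with monotonicity in $x$, gives $\ell P_{\mathcal H}(T>h\ell x)\to A_{\mathcal H}e^{-x}$ for every $x>0$. ∎

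**Proposition 4.** *There is a constant $C_1$ with the following property. Fix $\varepsilon\in(0,1)$. For large $k$ and $\log\ell+C_1\le v\le\ell^2$,*
$$\log\bar L(k,e^{-v})\ge(1-\varepsilon)h\ell\,(v-\log\ell-C_1)-v-C.$$

*Proof.* With positive probability there are two targets and no events, and then $S'=T_k$. In this case $D_j$ is centred Gaussian with covariance of order $k$. The number of $j\le k/2$ with $|D_j|\le1$ therefore has mean at least $c$. Given that this number is positive, its mean is at most $C\ell$. So such a $j$ exists with probability at least $c/\ell$.

Lemma 5(b) and the strong Markov property give
$$P\big(S'>(1-\varepsilon)h\ell y,\ M\le2\big)\ge ce^{-y}/\ell,\qquad0\le y\le\ell^2.$$
Take $y=v-\log\ell-C_1$ with $C_1=\log(2/c)$. The right side is then $2e^{-v}$, and Lemma 3 applies. ∎

**Proposition 5.** *For large $k$ and $8\ell\le v\le k$, we have $\log\bar L(k,e^{-v})\ge cv^2/\gamma$.*

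*Proof.* Let $N=\lfloor c_0v/\gamma\rfloor$ with $c_0$ small, and let $t^*=t_{\lceil k/2\rceil}$. Let $F$ be the event that no merger occurs, that exactly $N$ targets are alive at $t^*$, all in the unit disc, and that no event occurs after $t^*$. We claim that $P(F)\ge e^{-CN\gamma}$.

If $\lambda_s=0$, require $N$ initial targets and no events. This has probability at least $c^N/N!$. If $\lambda_s>0$, require one initial target, $N-1$ splits before time $1/2$ and no other event. Integrating over the split times gives probability at least $(\lambda_s/2)^{N-1}e^{-CN}$. In both cases the positions cost a further factor $c^N$, as in Lemma 1(b). This proves the claim.

Obtain $Q$ from $P(\cdot\mid F)$ by giving each target the drift $-\gamma X_i$ after $t^*$. By Itô's formula, each Girsanov factor is at most $\exp\{\gamma|X_i(t^*)|^2/2+\gamma(1-t^*)\}\le e^\gamma$. Thus $Q\le e^{v/2}P$ if $c_0$ is small. A confidence set of level $1-e^{-v}$ then satisfies
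$$Q(\theta\notin\mathcal C)\le k^{-4},\qquad E_Q|\mathcal C|\le e^{v/2}E|\mathcal C|.$$

Let $\mathcal J$ be the set of odd $j$ in $(3k/4,k)$. Let $\mathcal Z$ consist of the history, all frames, and the target labels in the frames outside $\mathcal J$. Let $\Lambda$ be the labelling of the frames in $\mathcal J$. It takes at most $(N!)^k\le e^{k^3}$ values, and it is determined by $\theta$ and $\mathcal Z$. Fano's argument, which conditions on whether $\theta\in\mathcal C$, bounds its conditional entropy:
$$H_Q(\Lambda\mid\mathcal Z)\le\log2+\log(1+E_Q|\mathcal C|)+k^{-1}.\tag{A8}$$

Given the labelled frames outside $\mathcal J$, the positions $X_i(t_j)$, $j\in\mathcal J$, are independent $\mathcal N(m_{ij},\sigma_k^2I)$ variables, with $\sigma_k^2\sim1/(2k)$. Tile the plane by squares of side $\sigma_k$. Call a square *double* at time $j$ if it contains exactly two of the means $m_{ij}$.

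Reveal the two corresponding positions of each double square as an unordered pair, and reveal all other labels. What remains is one independent binary choice for each double square. The expected entropy of such a choice is a positive continuous function of the distance between the two means, measured in units of $\sigma_k$. That distance is at most $\sqrt2$. So $H_Q(\Lambda\mid\mathcal Z)$ is at least $c$ times the expected number of double squares.

Fix $j\in\mathcal J$ and condition on the positions at $t^*$. The $m_{ij}$ are then independent Gaussian variables with variance of order $1/\gamma$, and their means have norm at most $e^{-\gamma/5}$. The disc of radius $\gamma^{-1/2}$ contains at least $ck/\gamma$ squares. Each of these receives each $m_{ij}$ with probability between $c\gamma/k$ and $C\gamma/k$. Since $N\gamma\le k$, it is double with probability at least $c(N\gamma/k)^2$. Summing over the squares and over $j$ gives
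$$H_Q(\Lambda\mid\mathcal Z)\ge cN^2\gamma\ge cv^2/\gamma.$$
Now use (A8) and the fact that $v/\gamma\to\infty$. ∎

## Appendix D: Proofs of the theorems

*Proof of Theorem 1.* By passing to subsequences, we may assume that $\alpha\ell\to a\in[0,\infty]$.

Suppose $a>0$, and put $m=K\log\ell$, so that $P(M>m)\le\ell^{-2}$. If $\kappa>h\log^+(A/a)$, use the second set of Lemma 2 with $s=\kappa\ell$. Its size is at most $k^{\kappa+o(1)}$. By Proposition 3 and Lemma 1(a), it eventually has level $1-\alpha$. If $0<\kappa<h\log(A/a)$, Proposition 3 and Lemma 3 give $\bar L\ge k^{\kappa-o(1)}$. When $a\ge A$, the trivial bound $\bar L\ge1/2$ suffices.

Suppose $a=0$. Put $v=\log(1/\alpha)$ and $u=v-\log\ell+\log A$, so that $u\to\infty$. Proposition 4 gives $\log\bar L\ge(h-o(1))u\ell$.

For the upper bound, apply Proposition 2 with $s=(1+\varepsilon)u/\rho$, and average over histories. Since $v^2/\ell=o(u)$ and $EM^2<\infty$,
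$$P(S>s+3,\ M\le Kv)\le C_\varepsilon\ell^{-1}e^{-(1+\varepsilon)u+o(u)}+C\alpha^2=o(\alpha).$$
Also $P(M>Kv)+C/k=o(\alpha)$. The second set of Lemma 2 therefore gives
$$\log L\le s+3+Cv\log v=\Big(\frac{1+\varepsilon}{1-\varepsilon}\,h+o(1)\Big)u\ell.$$
Let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* Use the first set of Lemma 2 with $m=Kv/\gamma$ and $s=C(m+\ell)(m+2v)$. By Proposition 1 and Lemma 1(a), it misses $\theta$ with probability at most $4e^{-2v}\le\alpha$. Since $m\le Ck$, the logarithm of its size is at most $s+Cm\ell\le Cv(\ell+v/\gamma)$.

Proposition 4 gives $\log\bar L\ge cv\ell$ for $2\log\ell\le v\le\ell^2$. Proposition 5 gives $\log\bar L\ge cv^2/\gamma$ for $v\ge8\ell$. These two bounds suffice, because $v^2/\gamma\le8v\ell$ when $v\le8\ell$, and $v\ell\le v^2/\gamma$ when $v\ge\ell^2$. ∎

*Proof of Theorem 3.* Arikan (1996) proved that a distribution $\pi_1\ge\dots\ge\pi_n$ satisfies
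$$\frac{(\sum_i\sqrt{\pi_i})^2}{1+\log n}\le\sum_ii\pi_i\le\Big(\sum_i\sqrt{\pi_i}\Big)^2.$$
Apply this to the posterior, with $n=2^k$. The right side is the posterior mean of $\sum_i\sqrt{\pi_i/\pi_\theta}$. Since the posterior is $\prod_jq_j$, the expectation of this quantity is
$$Z_k=E\prod_{j=1}^k\big(1+e^{-D_{j-1}\cdot D_j}\big).$$

Now $\phi_1(y-x)e^{-x\cdot y}=e^{-|x|^2/2}\phi_1(y)$. So, when the product is expanded, each selected factor restarts the walk from the origin. This gives
$$Z_k=1+\sum_{r\ge1}\ \sum_{1\le j_1<\dots<j_r\le k}Ee^{-|D_{j_1-1}|^2/2}\prod_{i=2}^r\frac1{j_i-j_{i-1}+1}.$$
The expectation in this sum lies between $c/k$ and $C/k$. The equation for $z$ says that $\sum_{d\ge1}z^d/(d+1)=1$. By the renewal theorem, for fixed $j_1$ the products with $j_r-j_1=d$ have a sum of order $z^{-d}$. Hence $Z_k$ is of order $z^{-k}/k$, and the theorem follows. ∎
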